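\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\BP}{\mathrm{BP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The breakdown point of optimal transport maps for general costs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-Sanz and Avella Medina (2026) proved that, for every convex cost satisfying the conditions of Gangbo and McCann, the breakdown point of the optimal transport map at a point $u$ is the Tukey depth of $u$ in the reference measure. Their argument rests on an asymptotic analysis of sequences of $c$-concave potentials. This note proves the same theorem without that analysis. Both bounds follow from Fatou's lemma and the fact that exchanging the destinations of two points cannot lower the cost. The only geometry needed is an elementary lemma about the cost function itself. With counting in place of Fatou's lemma, the argument also gives their finite sample theorem.
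\end{abstract}

{\small
\noindent\emph{Keywords:} Breakdown point; $c$-monotonicity; Optimal transport; Tukey depth.

\noindent\emph{MSC2020 subject classifications.} 62G35, 49Q22.}

\section{Introduction}

Given a reference probability measure $Q$ and a target probability measure $P$ on $\R^d$, Monge's problem for a cost $c$ is
\begin{equation}\label{eq:MP}\tag{MP}
\inf_{T:\,T\#Q=P}\int c(x,T(x))\,dQ(x),
\end{equation}
where $T\#Q$ is the law of $T$ under $Q$. Its solution, the Monge map, serves in statistics as a multivariate quantile function of $P$ \citep{CGHH,HBCM}. It is therefore natural to ask how much of $P$ must be contaminated before the value of the map at a given point $u$ can be made arbitrarily large. This fraction is the breakdown point at $u$. For the effect of infinitesimal contamination, see \citet{GSWA}.

For the quadratic cost, the breakdown point is governed by the Tukey depth of $u$ in $Q$. This was shown by \citet{AG} for discrete and for continuous measures, and independently by \citet{PP} in the semi-discrete case. \citet{GA} then obtained the same answer for all the strictly convex costs $c(x,y)=h(x-y)$ of \citet{GM}. To our knowledge, theirs is the only proof in this generality.

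The hard half of that proof is the lower bound, which is obtained through the potentials $f_k$ of the contaminated problems. One first shows that the graphs $\partial^c f_k$ do not escape to infinity, and normalizes $f_k$ so as to bound it and its $c$-conjugate from above. A diagonal argument and a case distinction then produce auxiliary pairs $(w_k,q_k)\in\partial^c f_k$ with $w_k\to u$, $\|q_k\|\to\infty$ and $f_k(w_k)\to-\infty$. This step uses the structure theory of $c$-concave functions. Finally, the divergence is spread to compact subsets of a half-space and transferred from the potentials back to the maps.

In this note we work with the maps directly. If an optimal map $T$ sends $u$ to $p$, exchanging the destinations of $u$ and $x$ cannot lower the cost. As $h\ge0$, this gives
\[
h(u-T(x))\ \ge\ h(u-p)-h(x-p).
\]
The right-hand side involves only the cost. When $\|p\|\to\infty$, it tends to $+\infty$ along a subsequence for all $x$ in an open half-space with $u$ on its boundary. That half-space is thus sent to infinity, and by Fatou's lemma its mass is at most the contaminated fraction. This is the lower bound.

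Several ingredients come from earlier work. Our Lemma~\ref{lem:halfspace} combines a small step from $u$ towards $p$ with cones that open up to a half-space. These devices go back to \citet[Appendix~C]{GM}, and were adapted to sequences of potentials by \citet[Lemmas~3.2 and~3.3]{BGL} and \citet[Lemma~3.1]{GA}. The simplification comes from applying both to the cost alone, so that the displaced point need not have an image or lie in the domain of any potential. Two-point monotonicity is the main tool of \citet{AG} in the quadratic case, and \citet{GuM} use it to get local bounds for smooth homogeneous costs. Our upper bound is the argument of \citet[Lemma~3.4]{GA}, with Fatou's lemma replacing a truncation. The only result on optimal transport that we quote is the existence of the Monge map, which is needed to state the theorem.

\section{Main results}

\subsection{Background in optimal transportation}

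Let $\|\cdot\|$ be the Euclidean norm, $\Sph$ the unit sphere and $\mathcal L_d$ the Lebesgue measure. The cost is $c(x,y)=h(x-y)$, where $h$ satisfies the conditions of \citet{GM}:
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} $h:\R^d\to[0,\infty)$ is strictly convex.
\item\label{A2} For all $r>0$ and $\theta\in(0,\pi)$ there is $M(r,\theta)$ such that each $b\in\R^d$ with $\|b\|>M(r,\theta)$ has an axis $v\in\Sph$ for which
\[
h(b+\xi)\le h(b)\qquad\text{whenever}\qquad \|\xi\|\cos(\theta/2)\le\langle v,\xi\rangle\le r .
\]
\item\label{A3} $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
The points $b+\xi$ in \ref{A2} form a truncated cone with vertex $b$, height $r$ and angle $\theta$. Being finite and convex, $h$ is continuous.

A function $f:\R^d\to\R\cup\{-\infty\}$ is \emph{$c$-concave} if
\begin{equation}\label{eq:concave}
f(x)=\inf_{(y,s)\in\mathcal T}\{h(x-y)-s\}
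\end{equation}
for a nonempty set $\mathcal T\subset\R^d\times\R$. Its \emph{$c$-superdifferential} $\partial^cf(x)$ consists of the points $y$ such that
\begin{equation}\label{eq:super}
f(z)\le f(x)+h(z-y)-h(x-y)\qquad\text{for all }z\in\R^d .
\end{equation}

\begin{theorem}[{\citealp[Theorems~3.7 and~4.5]{GM}}]\label{thm:GM}
Assume \ref{A1}--\ref{A3} and $Q\ll\mathcal L_d$. For every probability measure $P$ on $\R^d$ there are a $c$-concave function $f$ and a Borel map $T$ such that
\begin{equation}\label{eq:GM}
T\#Q=P\qquad\text{and}\qquad \partial^cf(x)=\{T(x)\}\quad\text{for $Q$-a.e.\ }x .
\end{equation}
The map $T$ is unique $Q$-a.e., and it solves \eqref{eq:MP} if $c$ is $Q\otimes P$-integrable.
\end{theorem}

A function $f$ satisfying \eqref{eq:GM} is not identically $-\infty$, since otherwise $\partial^cf(x)=\R^d$ for all $x$. By \eqref{eq:super}, it is then finite wherever $\partial^cf$ is nonempty. In particular it is finite $Q$-a.e.

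\subsection{Breakdown point of the Monge map}

To evaluate the Monge map at a single point, one extends it to the set-valued map $\bT_{Q\to P}=\partial^cf$, where $f$ is any $c$-concave function satisfying \eqref{eq:GM}. Let $\Gamma_\eps(P)$ be the collection of all such extensions for all the targets $(1-\eps)P+\eps\mu$, with $\mu$ a probability measure.

\begin{definition}\label{def:BP}
The breakdown point at $u\in\R^d$ is
\[
\BP(\bT_{Q\to P}(u),P)=\inf\Big\{\eps\in(0,1):\ \sup_{\bT\in\Gamma_\eps(P)}\ \sup_{p\in\bT(u)}\|p\|=\infty\Big\}.
\]
An empty value $\bT(u)$ counts as breakdown, that is, the inner supremum is then read as $\infty$.
\end{definition}

The depth of $u$ in $Q$, in the sense of \citet{Tukey}, is
\[
\TD(u;Q)=\inf_{v\in\Sph}Q(\{x:\langle v,x-u\rangle\le0\}).
\]
It lies in $[0,1/2]$ when $Q\ll\mathcal L_d$. The following is the theorem we reprove.

\begin{theorem}[{\citealp[Theorem~2.4]{GA}}]\label{thm:main}
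Assume \ref{A1}--\ref{A3} and $Q\ll\mathcal L_d$. For every probability measure $P$ on $\R^d$ and every $u\in\R^d$,
\[
\BP(\bT_{Q\to P}(u),P)=\TD(u;Q).
\]
\end{theorem}

\begin{remark}[Empty values]
When $\TD(u;Q)>0$, no value $\bT(u)$ is empty (Lemma~\ref{lem:nonempty}), so the convention in Definition~\ref{def:BP} plays no role. At depth zero it is implicit in \citet{GA}, whose upper bound shows that the contaminated values eventually miss every ball. The statement also requires it. Take $d=1$, $h(x)=x^2$, $Q$ uniform on $[0,1]$, $P$ Gaussian and $u=1$. By monotonicity, any $p\in\bT(1)$ would be an upper bound for the support of the contaminated target. Hence $\bT(1)=\emptyset$ for all $\bT\in\Gamma_\eps(P)$ and all $\eps\in(0,1)$.
\end{remark}

\subsection{Finite sample breakdown point}

Let $Q_n$ be the empirical measure of distinct points $u_1,\dots,u_n$, and $P_n$ that of points $x_1,\dots,x_n$. Set $T_{Q_n\to P_n}(u_i)=x_{\sigma(i)}$, where the permutation $\sigma$ minimizes $\sum_i h(u_i-x_{\sigma(i)})$. Ties may be broken by any rule.

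\begin{definition}
The finite sample breakdown point $\BP(T_{Q_n\to P_n}(u_j),P_n)$ is $\ell/n$, where $\ell$ is the least integer such that the image of $u_j$ can be made arbitrarily large by replacing at most $\ell$ of the points $x_1,\dots,x_n$.
\end{definition}

The lower Tukey depth is $\TD^-(u;Q_n)=\min_{v\in\Sph}Q_n(\{x:\langle v,x-u\rangle<0\})$. We use \emph{general position} in the usual sense that any $d+1$ or fewer of the points are affinely independent.

\begin{theorem}[{\citealp[Theorem~2.7]{GA}}]\label{thm:finite}
Assume \ref{A1}--\ref{A3}. For every $j\in\{1,\dots,n\}$,
\[
\TD^-(u_j;Q_n)+\frac1n\ \le\ \BP(T_{Q_n\to P_n}(u_j),P_n)\ \le\ \TD(u_j;Q_n).
\]
If $u_1,\dots,u_n$ are in general position, both inequalities are equalities.
\end{theorem}

The proof is in Appendix~\ref{app:finite}.

\section{Proof of the main results}

We set up the notation, give two lemmas, and then prove the two bounds that make up Theorem~\ref{thm:main}. Fix $u\in\R^d$. For $v\in\Sph$ and $y\in\R^d$, write
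\[
H_v=\{x:\langle v,x-u\rangle>0\},\qquad D_y(x)=h(x-y)-h(u-y).
\]
Since $Q$ gives no mass to hyperplanes, $1-Q(H_v)=Q(H_{-v})$, and so
\begin{equation}\label{eq:depth}
\TD(u;Q)=\inf_{v\in\Sph}\{1-Q(H_v)\}=\inf_{v\in\Sph}Q(H_v).
\end{equation}
Let $f$ and $T$ satisfy \eqref{eq:GM} for some target, and let $p\in\partial^cf(u)$. Applying \eqref{eq:super} at $x$ and at $u$ gives $D_{T(x)}(x)\le f(x)-f(u)\le D_p(x)$ for $Q$-a.e.\ $x$. We keep only the resulting \emph{exchange inequality}
\begin{equation}\label{eq:exchange}
D_{T(x)}(x)\le D_p(x)\qquad\text{for $Q$-a.e.\ }x .
\end{equation}
When it is applied to a sequence of maps, a single null set serves for all of them.

\subsection{Two technical lemmas}

The first lemma concerns only the cost. For $h=\|\cdot\|^2$ it is immediate, since then $D_p(x)=\|x\|^2-\|u\|^2-2\langle p,x-u\rangle$ and one can take for $v$ a limit point of $p_k/\|p_k\|$.

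\begin{lemma}\label{lem:halfspace}
If $\|p_k\|\to\infty$, there are $v\in\Sph$ and a subsequence along which $D_{p_k}(x)\to-\infty$ for every $x\in H_v$.
\end{lemma}

\begin{proof}
For large $k$, put
\[
a_k=u-p_k,\qquad t_k=\big(\|a_k\|\,h(a_k)\big)^{-1/2},\qquad b_k=(1-t_k)a_k .
\]
By \ref{A3}, $t_k\|a_k\|\to0$ and $t_kh(a_k)\to\infty$. In particular $t_k\to0$, and convexity gives
\begin{equation}\label{eq:drop}
h(b_k)-h(a_k)\le t_kh(0)-t_kh(a_k)\to-\infty .
\end{equation}
As $\|b_k\|\to\infty$, we can pass to a subsequence along which \ref{A2} applies at $b_k$ with heights $r_k\to\infty$ and angles $\theta_k\to\pi$. Along a further subsequence the axes $v_k$ converge to some $v\in\Sph$.

Let $x\in H_v$. Then $x-p_k=b_k+\xi_k$, where $\xi_k=x-u+t_ka_k\to x-u$. For large $k$,
\[
\|\xi_k\|\cos(\theta_k/2)\le\langle v_k,\xi_k\rangle\le r_k ,
\]
because the three terms tend to $0$, to $\langle v,x-u\rangle>0$ and to $\infty$. Hence $h(x-p_k)\le h(b_k)$, that is, $D_{p_k}(x)\le h(b_k)-h(a_k)$. Now use \eqref{eq:drop}.
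\end{proof}

The second lemma serves only to rule out empty values. It is known: \citet{GA} deduce it from \citet[Theorem~3.3 and Proposition~C.4]{GM}. So as not to rely on those results, we derive it in a few lines from Lemma~\ref{lem:halfspace} in Appendix~\ref{app:nonempty}.

\begin{lemma}\label{lem:nonempty}
If $\TD(u;Q)>0$ and $f$ is $c$-concave and finite $Q$-a.e., then $\partial^cf(u)\neq\emptyset$.
\end{lemma}

\subsection{Continuous breakdown point}

\begin{lemma}[Lower bound]\label{lem:lower}
$\BP(\bT_{Q\to P}(u),P)\ge\TD(u;Q)$.
\end{lemma}

\begin{proof}
We may assume $\TD(u;Q)>0$, so that no value at $u$ is empty, by Lemma~\ref{lem:nonempty}. If breakdown occurs at level $\eps$, there are then $\bT_k\in\Gamma_\eps(P)$ and $p_k\in\bT_k(u)$ with $\|p_k\|\to\infty$. Let $T_k$ be the Monge map that $\bT_k$ extends, and take $v$ and the subsequence from Lemma~\ref{lem:halfspace}. By $h\ge0$ and \eqref{eq:exchange}, for $Q$-a.e.\ $x\in H_v$,
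\begin{equation}\label{eq:escape}
h(u-T_k(x))\ \ge\ -D_{T_k(x)}(x)\ \ge\ -D_{p_k}(x)\to\infty .
\end{equation}
Since $h$ is bounded on bounded sets, $\|T_k(x)\|\to\infty$ for these $x$. The law of $T_k$ has the form $(1-\eps)P+\eps\mu_k$, so Fatou's lemma gives, for every $R>0$,
\[
Q(H_v)\le\liminf_k Q(\|T_k\|>R)\le P(\{y:\|y\|>R\})+\eps .
\]
Letting $R\to\infty$ and using \eqref{eq:depth}, we get $\TD(u;Q)\le Q(H_v)\le\eps$.
\end{proof}

For the upper bound we use the same contaminating points as \citet{GA}. Given $v\in\Sph$, let $a_k$ minimize $a\mapsto h(a)-k\langle v,a\rangle$, which is possible by \ref{A3}, and put $z_k=u-a_k$. Comparing the values of this function at $a_k$ and at $a_k+x-u$ gives
\begin{equation}\label{eq:zk}
D_{z_k}(x)\ge k\langle v,x-u\rangle\qquad\text{for all }x\in\R^d .
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
$\BP(\bT_{Q\to P}(u),P)\le\TD(u;Q)$.
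\end{lemma}

\begin{proof}
Let $\TD(u;Q)<\eps<1$. By \eqref{eq:depth} we can choose $v$ with $Q(H_v)>1-\eps$. Let $T_k$ be the Monge map from $Q$ to $(1-\eps)P+\eps\delta_{z_k}$, and let $\bT_k$ be any of its extensions. It suffices to show that the sets $\bT_k(u)$ eventually miss every ball.

If they do not, there are points $p_k\in\bT_k(u)$ that stay bounded along a subsequence. For each $x\in H_v$, the numbers $D_{p_k}(x)$ are then bounded, while $D_{z_k}(x)\to\infty$ by \eqref{eq:zk}. So \eqref{eq:exchange} shows that, for $Q$-a.e.\ $x\in H_v$, we have $T_k(x)\ne z_k$ for all large $k$ in the subsequence. By Fatou's lemma,
\[
Q(H_v)\le\liminf_k Q(T_k\ne z_k)\le1-\eps ,
\]
which contradicts the choice of $v$.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} together prove Theorem~\ref{thm:main}.

\section{Final remarks}

The proof separates the roles of the assumptions. Strict convexity, as opposed to convexity, enters only through Theorem~\ref{thm:GM}. Outside that theorem, absolute continuity is used only to ensure that hyperplanes are $Q$-null, and the cone condition \ref{A2} is used only in Lemma~\ref{lem:halfspace}.

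One might hope to shorten the argument further by removing the cones, but the theorem is false under \ref{A1} and \ref{A3} alone. Take $h(x)=\cosh x_1+\cosh x_2$ on $\R^2$, $Q$ uniform on the unit disc, $P=\delta_0$ and $u=0$. With $p_k=(k,k)$, the function $f_k=\min\{D_0,D_{p_k}\}$ is $c$-concave and $p_k\in\partial^cf_k(0)$. Since $\nabla h$ is injective, $\partial^cf_k$ equals $\{p_k\}$ on $A_k=\{D_{p_k}<D_0\}$ and equals $\{0\}$ almost everywhere else. It therefore transports $Q$ to $(1-Q(A_k))\delta_0+Q(A_k)\delta_{p_k}$. Moreover,
\[
2e^{-k}\big(D_{p_k}(x)-D_0(x)\big)\to g(x):=e^{-x_1}+e^{-x_2}-2 ,
\]
so the breakdown point is at most $\limsup_kQ(A_k)\le Q(g\le0)$. The open set $\{g>0\}$ contains every $x\ne0$ with $x_1+x_2\le0$. Hence $Q(g\le0)<1/2=\TD(0;Q)$.

\appendix

\section{Finite sample breakdown point}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $u=u_j$ in the definitions of $H_v$ and $D_y$. An optimal matching $T$ cannot be improved by exchanging the images of $u$ and $u_i$. Thus \eqref{eq:exchange} holds with $p=T(u)$ at every point $x=u_i$.

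\emph{Lower bound.} Let $T_k$ be optimal matchings, each obtained after at most $\ell$ replacements, such that $p_k=T_k(u)$ satisfies $\|p_k\|\to\infty$. Take $v$ and the subsequence from Lemma~\ref{lem:halfspace}. As in \eqref{eq:escape}, $\|T_k(u_i)\|\to\infty$ for every $u_i\in H_v$. For large $k$, these points and the point $u\notin H_v$ are all matched to replaced observations. Hence $\ell\ge nQ_n(H_v)+1\ge n\TD^-(u;Q_n)+1$.

\emph{Upper bound.} Choose $v$ such that exactly $\ell=n\TD(u;Q_n)$ of the reference points lie outside $H_v$. One of them is $u$. Replace $\ell$ observations by copies of the point $z_k$ in \eqref{eq:zk}, and let $T_k$ be any optimal matching. Taking $x=u+v$ in \eqref{eq:zk} gives $h(u+v-z_k)\ge k$, so $\|z_k\|\to\infty$. Suppose that $T_k(u)$ is bounded. Then $T_k(u)\ne z_k$ for large $k$. By \eqref{eq:exchange} and \eqref{eq:zk}, also $T_k(u_i)\ne z_k$ for all $u_i\in H_v$ and large $k$. This leaves $\ell-1$ reference points for $\ell$ copies of $z_k$, a contradiction.

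\emph{General position.} Choose $w\in\Sph$ with $Q_n(H_w)=\TD^-(u;Q_n)$. By general position, the nonzero vectors $u_i-u$ orthogonal to $w$ are linearly independent, so some $e\in\R^d$ has inner product $1$ with each of them. Let $v$ be the unit vector in the direction of $-w+\beta e$. For small $\beta>0$, the reference points outside $H_v$ are exactly $u$ and those in $H_w$. Thus $\TD(u;Q_n)\le\TD^-(u;Q_n)+1/n$, and the two bounds coincide.
\end{proof}

\section{Proof of Lemma~\ref{lem:nonempty}}\label{app:nonempty}

\begin{proof}
In \eqref{eq:concave}, choose $(y_k,s_k)\in\mathcal T$ such that the numbers $m_k=h(u-y_k)-s_k$ are nonincreasing and tend to $f(u)\in[-\infty,\infty)$. Then
\[
f(x)\le m_k+D_{y_k}(x)\qquad\text{for all $x$ and $k$.}
\]
If $(y_k)$ were unbounded, Lemma~\ref{lem:halfspace} would give $f=-\infty$ on some $H_v$. This is impossible, because $f$ is finite $Q$-a.e.\ and $Q(H_v)\ge\TD(u;Q)>0$ by \eqref{eq:depth}. So a subsequence of $(y_k)$ converges to some $p$. In the limit $f\le f(u)+D_p$, which says that $p\in\partial^cf(u)$.
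\end{proof}

\end{document}
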